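# A short proof of asymptotic normality for the censored single-index likelihood estimator, under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strzalkowska-Kominiak and Cao (2013) stated a central limit theorem for a kernel likelihood estimator of the index in a censored single-index model. We give a short proof for the same estimator and the same limit, under stronger assumptions: uniform smoothness, covariate moments of all orders, lower bounds on densities, lighter censoring and a narrower range of tuning sequences. Conditioning on the true index and the responses reduces the estimated score to one U-statistic of order two. No expansion of the Kaplan–Meier estimator is needed. Two counterexamples show that the original assumptions do not suffice. Our conditions on the lifetime density cannot simply be dropped, and our restriction on the product of the bandwidths is sharp up to an arbitrarily small power of the sample size. We do not show that the other added assumptions are necessary.

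*Keywords:* conditional density, Kaplan–Meier weights, kernel likelihood, single-index model, U-statistic

## 1. Motivation and background

Let $Z\ge0$ be a lifetime and $X\in\mathbb R^d$, $d\ge2$, a covariate vector. Write $f_\theta(z|u)$ for the density of $Z$ given $\theta'X=u$. The single-index model says that the density of $Z$ given $X=x$ is

$$f(z|x)=f_{\theta_0}(z|\theta_0'x).\tag{1}$$

The data are $n$ independent copies of $X$ and $O=(Y,\delta)$, where $Y=\min(Z,C)$, $\delta=1_{\{Z\le C\}}$ and $C\ge0$ is a censoring time.

For complete data, Delecroix, Härdle and Hristache [3] estimated $\theta_0$ by a kernel likelihood. Bouaziz and Lopez [1] extended this to censored data with a fixed truncation range and fourth order kernels. Strzalkowska-Kominiak and Cao [14] used the full censored likelihood, nonnegative kernels and vanishing trimming; see [15] for a variant. Their main result, Theorem 2 of [14], asserts asymptotic normality. Its proof splits the error in the score into twelve terms and inserts an i.i.d. representation of the Kaplan–Meier estimator. Six of the terms are then treated by projecting U-statistics of orders two and three, and the projections are shown to cancel.

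We replace this by one conditional variance bound and one U-statistic of order two. The cancellation comes from a single identity, (2) below, which treats censored and uncensored observations together. We also prove consistency of the global maximizer and uniform convergence of the Hessian. No result of [14] is used.

Our theorem falls short of the generality stated in [14], because it needs more smoothness, moment, tail and bandwidth assumptions. Some strengthening is unavoidable: we show that the statement in [14] is false, even after the obvious correction of its Hessian condition.

Several ingredients are known. That the score is centred given the index is classical; see [3], [4], [10] and [11]. The closest argument to ours is in Xu, Jia, Chen and Chen [16, Section 4.1], who study an uncensored residual likelihood under Gaussian design. They also split the covariates into a conditional mean and a residual and then condition on the indices. We claim no priority for that device. Our projection step is the one in [9] and [12]. Our first counterexample uses the known sensitivity of leave-one-out likelihoods to isolated observations [8], [13].

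Sections 2 and 3 define the likelihood and the estimator. Section 4 states the results and Section 5 concludes. The proof is in Appendix A and the counterexamples are in Appendix B.

## 2. Theoretical likelihood function

Let $F$, $G$ and $H$ be the distribution functions of $Z$, $C$ and $Y$, and write $\bar F=1-F$, and so on. Let $f$ be the density of $Z$ and $\tau\le\infty$ the right endpoint of its support.

The scale of $\theta$ is not identified, so we fix its first component at 1. Gradients, and differences $\theta-\theta_0$, refer to the other $d-1$ components. Put

$$U=\theta_0'X,\qquad V=\text{the last }d-1\text{ components of }X,\qquad m(u)=E(V|U=u).$$

We keep the censoring assumptions of [14], with their labels.

**A1:** $Z$ and $C$ are independent.

**A2:** $Z$ and $C$ are independent given $X$.

**A3:** $\mathbb P(Z\le C|X,Z)=\mathbb P(Z\le C|Z)$.

For $o=(y,\delta)\in\mathbb R\times\{0,1\}$ define a linear functional $\Lambda_o$ and a measure $\nu$ by

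$$\Lambda_{(y,1)}\phi=\phi(y),\qquad \Lambda_{(y,0)}\phi=\int_y^\infty\phi,\qquad \nu(dy,1)=\bar G(y)\,dy,\qquad \nu(dy,0)=G(dy).$$

Since $\bar G+G=1$, Fubini's theorem gives

$$\int\Lambda_o\phi\,\nu(do)=\int\phi,\qquad\text{and hence}\qquad\int|\Lambda_o\phi|\,\nu(do)\le\|\phi\|_1.\tag{2}$$

The likelihood of one observation is $p_\theta(o|x)=\Lambda_of_\theta(\cdot|\theta'x)$. Set

$$\ell_i(\theta)=\log p_\theta(O_i|X_i),\qquad l(\theta)=E\ell_1(\theta),\qquad \Sigma_1=E\{\nabla\ell_1(\theta_0)\nabla\ell_1(\theta_0)'\}.$$

The limiting covariance claimed in [14] is $\Sigma_1^{-1}$; see formula (16) there.

## 3. Maximum likelihood estimation

Let $K$ be a kernel, $K_h(s)=K(s/h)/h$, and let $h_1,h_2$ be bandwidths. Take $c_n\to0$ and $a_n=H^{-1}(1-s_n/n)$, where $s_n\asymp n^{2/3}(\log n)^{2+\varepsilon_1}$ and $\varepsilon_1>0$. Let $f_U$ be the density of $U$ and $G_n$ the Kaplan–Meier estimator of $G$. Put

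$$I_n=\{u:f_U(u)>c_n\},\qquad J_i=1_{\{U_i\in I_n,\,Y_i\le a_n\}},$$

$$\hat w_j=\frac{\delta_j1_{\{Y_j\le a_n\}}}{\bar G_n(Y_j-)},\qquad L(o,z)=\Lambda_oK_{h_2}(\cdot-z).$$

The estimator $\hat\theta_n$ in Theorem 2 of [14] maximizes, over the parameter set $\Theta$,

$$\hat l_n(\theta)=\frac1n\sum_{i=1}^nJ_i\log\frac{\sum_{j\ne i}\hat w_jK_{h_1}(\theta'X_i-\theta'X_j)L(O_i,Y_j)}{\sum_{j\ne i}\hat w_jK_{h_1}(\theta'X_i-\theta'X_j)}.\tag{3}$$

Terms with $J_i=0$ are omitted, and $0/0$ is read as $0$. The bandwidth condition of [14] is

**A6:** $\sqrt nh_1^4\to0$, $\sqrt nh_2^2\to0$, $nh_1^6\to\infty$ and $c_nn^{5/6}h_1^3h_2\to\infty$.

## 4. Main results

Write $A\lesssim B$ if $|A|$ is at most a constant times $B$. Write $A\prec B$, or $A=O_\prec(B)$, if $\sup|A|/B=O_{\mathbb P}(n^\epsilon)$ for every $\epsilon>0$. The supremum is over all indices and arguments in the stated range. This notation, adapted from [6], absorbs logarithms and applies also to deterministic quantities.

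We add the following conditions.

**B1:** $\Theta$ is compact and convex, with $\theta_0$ in its interior. The equality $p_\theta(O|X)=p_{\theta_0}(O|X)$ holds a.s. only for $\theta=\theta_0$. The matrix $\Sigma_1$ is finite and nonsingular.

**B2:** $K$ is a symmetric $C^3$ density with $K^{(r)}(s)\lesssim(1+|s|)^{-5}$ for $0\le r\le3$. For some $\varepsilon>0$ and all large $n$, $n^{-1/6+\varepsilon}\le h_1\le n^{-1/8-\varepsilon}$.

**B3:** $X$ has moments of all orders. The density $q_\theta(u|z)$ of $\theta'X$ given $Z=z$ has bounded continuous derivatives of orders $0$ to $3$ on $\Theta\times\mathbb R\times[0,\tau)$. A version of $m$ has bounded derivatives of orders $1$ to $3$ on $\mathbb R$.

**B4:** $1/q_{\theta_0}(u|z)\prec1$ on $I_n\times[0,\tau)$, and $I_n$ has $O_\prec(1)$ connected components.

**B5:** $\bar F\lesssim\bar G^3$. On $[0,a_n]$, $f$ is $C^1$ with $\bar F/f\prec1$ and $f'/f\prec1$, and $G$ has a density $g\prec1$.

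**Remark 1.** Covariates and lifetimes may be unbounded, and $K$ may be Gaussian or compactly supported. For example, take a nondegenerate Gaussian $X$, independent exponential censoring with rate at most $1/3$, $c_n=1/\log n$, and the proportional odds model $\mathbb P(Z>z|X)=\{1+e^U(e^z-1)\}^{-1}$. Here $e^zf_{\theta_0}(z|u)$ lies between $e^{-|u|}$ and $e^{|u|}$, and its derivatives grow at most exponentially in $|u|$. This gives B3–B5.

**Theorem 1.** *Assume (1), A1–A3, A6 and B1–B5. With probability tending to one, $\hat l_n$ attains its maximum. Every measurable maximizer is consistent and satisfies*

$$\hat\theta_n-\theta_0=\Sigma_1^{-1}\frac1n\sum_{i=1}^n\nabla\ell_i(\theta_0)+o_{\mathbb P}(n^{-1/2})+O_\prec\Big(\frac1{nh_1h_2}\Big).\tag{4}$$

*If also $h_1h_2\ge n^{-1/2+\varepsilon}$ for some $\varepsilon>0$, then*

$$\sqrt n(\hat\theta_n-\theta_0)\to\mathcal N(0,\Sigma_1^{-1})\quad\text{in distribution.}$$

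The choice recommended in [14], namely $h_1\asymp n^{-1/7}$, $h_2\asymp n^{-1/3}$ and $c_n=1/\log n$, meets all these bandwidth conditions.

Besides A1–A3 and A6, Theorem 2 of [14] assumes:

- A4: $E(X|U,C,Z)=E(X|U)$.
- A5: $X$ has finite second moments.
- A7–A8: certain derivatives of $f_U$, of $m$ and of the joint density of $(\theta'X,Z)$ exist, one of them continuously.
- A9: $\int dF/\bar G<\infty$ and $\sup_x\int f(z|x)/\bar G(z)\,dz<\infty$.

It also requires the Hessian of $l$ to be positive definite near $\theta_0$. This is impossible at a maximum, so we read it as negative definite in the free components. The next result shows that the statement still fails.

**Theorem 2.** *There are two models with $d=2$ that satisfy (1), A1–A5, A7–A9 and B1, and have $l''<0$ near $\theta_0$, with the following properties.*

*a) In the first model, for every compactly supported kernel and all sequences satisfying A6, with probability tending to one $\hat l_n(\theta)=-\infty$ for every $\theta$.*

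*b) The second model, for which derivatives in $z$ are understood on the support $[0,\infty)$, also satisfies B3–B5 with $c_n=1/\log n$. For this $c_n$, if A6 and B2 hold and $h_1h_2\le n^{-1/2-\varepsilon}$ for some $\varepsilon>0$, then $\sqrt n|\hat\theta_n-\theta_0|\to\infty$ in probability.*

Part b) applies, for instance, to $h_1=n^{-1/7}$ and $h_2=n^{-3/8}$.

**Remark 2.** The added conditions concern specific steps in [14]. Its Appendix B bounds kernel errors divided by the joint density in supremum norm, citing a result that [1] proves for bounded covariates. Our moment conditions and lower bounds serve this purpose. The squared kernel error there has order $\log n/(nh_1h_2)$, which A6 does not make $o(n^{-1/2})$. Finally, the expansions in Lemma 5 of [14] omit the mass of $Z$ beyond $a_n$. We control it by $\bar F\lesssim\bar G^3$.

## 5. Conclusions

Under the assumptions of Theorem 1, the limit law in [14] follows from a conditional variance bound, identity (2) and one projection. The Kaplan–Meier estimator enters only through a bound on its relative error.

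Theorem 2 shows that the conditions on $f$ cannot simply be removed, and that the exponent $-1/2$ for $h_1h_2$ is sharp. We have not shown that B3, B4, the exponent 3 in B5 or the margins in B2 are necessary. We also do not treat the other trimming rules in Theorems 3 and 4 of [14].

## Appendix A. Proof of Theorem 1

Write $h=h_1$, $\sigma^2=1/(nh_1h_2)$ and $\Theta_n=\{\theta:|\theta-\theta_0|\le h^{1/7}\}$.

**Proof of Theorem 1.** By Lemma 6, with probability tending to one $\hat l_n$ attains its maximum, and does so only in the interior of $\Theta_n$. Integrating the Hessian along a segment and using Lemma 5, we get

$$0=\nabla\hat l_n(\hat\theta_n)=\nabla\hat l_n(\theta_0)-\{\Sigma_1+o_{\mathbb P}(1)\}(\hat\theta_n-\theta_0).\tag{A.1}$$

Lemma 4 now gives (4). The central limit theorem for i.i.d. vectors gives the last assertion. $\square$

We prepare for the lemmas with three reductions and some notation. Throughout, $n$ is large, so A6 gives

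$$h^2\le n^{-1/4},\qquad h_2\le n^{-1/4},\qquad n^{-1/3}\le\sigma\le n^{-1/12}h.\tag{A.2}$$

*Censoring.* By A1–A3, $\mathbb P(C\ge z|X=x)=\bar G(z)$ for almost every $(x,z)$ under the law of $(X,Z)$. By B4 and B5, $f(\cdot|x)>0$ on $[0,\tau)$ for almost every $x$, so the equality extends to all $z<\tau$. Values of $C$ beyond $\tau$ do not affect the data. We may therefore take $C$ independent of $(X,Z)$. Then, by (1), $\xi=V-m(U)$ satisfies $E(\xi|U,O)=0$.

*Large covariates.* By B3 there is a deterministic $\lambda_n\prec1$ such that $\mathbb P(|X|+|\xi|>\lambda_n)$ is smaller than every power of $1/n$. Cutting off our summands at this level changes no sum, with probability tending to one. It changes their expectations by less than every power of $1/n$. In upper bounds we therefore treat $|X_i|$ and $|\xi_i|$ as at most $\lambda_n$.

*Uniformity.* The summands to which we apply concentration inequalities are then Lipschitz in $\theta$, with constants bounded by a power of $n$. If a bound fails for fixed $i$ and $\theta$ with probability smaller than every power of $1/n$, a union bound over a grid of polynomial size makes it uniform. In particular, by Hoeffding's inequality, an i.i.d. average of such terms with a deterministic bound $O_\prec(1)$ is uniformly within $O_\prec(n^{-1/2})$ of its mean.

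*Notation.* Let $D_i=(X_i,O_i)$. Let $\operatorname{av}$ denote an average over the indicated indices, always with $i\ne j$. Define $w_j$ as $\hat w_j$ with $G$ in place of $G_n$, so that

$$E\{w_j\phi(X_j,Y_j)\}=E\{\phi(X,Z)1_{\{Z\le a_n\}}\}.$$

To treat the numerator and denominator of (3) together, allow the extra value $o=*$, with $\Lambda_*\phi=\int\phi$ and hence $L(*,z)=1$. Set

$$\kappa(o)=\Lambda_of,\qquad \kappa_n(o)=\int_0^{a_n}L(o,z)f(z)\,dz,\qquad b(o,z)=\frac{L(o,z)}{\kappa_n(o)},$$

$$q_\theta(u|o)=\frac{\Lambda_o\{f\,q_\theta(u|\cdot)\}}{\kappa(o)},\qquad Q_\theta(u|o)=\int_0^{a_n}b(o,z)f(z)\,\{K_h*q_\theta(\cdot|z)\}(u)\,dz.$$

Here $\kappa$ is the $\nu$-density of $O$, and $q_\theta(\cdot|o)$ is the density of $\theta'X$ given $O=o$. If $\kappa_n(o)=0$, then $L(o,\cdot)$ vanishes on $[0,a_n]$, and we put $b=0$.

Wherever their normalizing constants are positive, $q_\theta(u|o)$ and $Q_\theta(u|o)$ are averages of the functions in B3. So they have bounded derivatives in $(\theta,u)$ up to order three. By B4, their reciprocals are $O_\prec(1)$ for $\theta=\theta_0$ and $u\in I_n$.

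Abbreviate $q_i=q_\theta(\theta'X_i|O_i)$ and $Q_i=Q_\theta(\theta'X_i|O_i)$, and put

$$\hat Q_i=\operatorname{av}_j\hat w_j\,b(O_i,Y_j)K_h(\theta'X_i-\theta'X_j).$$

A superscript $*$ means that $*$ replaces $O_i$ in $b$, $q$ and $Q$. Up to terms free of $\theta$,

$$\ell_i=\log(q_i/q_i^*),\qquad \hat l_n=\operatorname{av}_iJ_i\log(\hat Q_i/\hat Q_i^*).$$

For $U_1\in I_n$, the bounds above allow us to differentiate $\int p_\theta(o|X_1)\nu(do)=1$ twice at $\theta_0$. Hence, at $\theta_0$ and almost surely,

$$E(\nabla\ell_1|X_1)=0,\qquad E(\nabla^2\ell_1|X_1)=-E(\nabla\ell_1\nabla\ell_1'|X_1).\tag{A.3}$$

**Lemma 1.** *Let $M(o)=1_{\{0\le y\le a_n\}}\sup_{0\le z\le a_n}b(o,z)/\{nh\bar G(z)\}$. Then*

*a) $\bar F(a_n)\prec n^{-1/4}$, $1/\bar G(a_n)\prec n^{1/12}$ and $\hat w_j=w_j\{1+O_\prec(n^{-1/3})\}$;*

*b) $E\{1_{\{Y\le a_n\}}b(O,z)\}\prec1$ for $0\le z\le a_n$;*

*c) $\sup M\prec n^{-1/12}$ and $EM(O)\prec\sigma^2$.*

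**Proof.** B5 gives $\bar F^4\lesssim\bar H^3$ and $\bar H\lesssim\bar G^4$. Since $\bar H(a_n)=s_n/n$, the first two bounds follow.

Let $n_s=\#\{i:Y_i\ge s\}$ and $W=\bar G_n/\bar G$. We use the standard fact (see [7]) that, for continuous $G$ and up to the largest observation, $W-1$ is a locally square integrable martingale with predictable variation

$$\int_0^t\frac{W(s-)^2}{n_s\bar G(s)}\,dG(s).$$

Stop it at $a_n$, or earlier if $W$ reaches $2$ or fewer than $s_n/2$ individuals remain at risk. The variation is then at most $8s_n^{-1}\log\{1/\bar G(a_n)\}\prec n^{-2/3}$. Also, $n_{a_n}$ is binomial with mean $s_n$. Doob's inequality therefore gives $\sup_{t\le a_n}|W(t)-1|\prec n^{-1/3}$, which proves a).

By B5, $a_n\prec\log\{1/\bar F(a_n)\}\prec1$. There is also $1\le\lambda\prec1$ such that $f$ varies by a bounded factor on subintervals of $[0,a_n]$ of length $1/\lambda$. The kernel is symmetric, and $L((y,0),z)\ge1/4$ for $z\ge y-ch_2$, with some $c>0$. Thus, for $0\le y\le a_n$,

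$$\kappa_n(y,1)\gtrsim f(y),\qquad \kappa_n(y,0)\gtrsim f(y)\min(1/\lambda,\,a_n-y+h_2).$$

Consequently

$$\frac{\bar F(y)}{\kappa_n(y,0)}\prec1+\frac1{a_n-y+h_2},\qquad \int_0^{a_n}\frac{\bar F(y)}{\kappa_n(y,0)}\,dG(y)\prec1.\tag{A.4}$$

The last integral bounds the censored part of b). The uncensored part is at most a constant times $\int K_{h_2}=1$.

For $y,z\in[0,a_n]$ we have $\bar G(y)/\bar G(z)\prec1+n^{1/12}|y-z|$. Since $sK(s)$ is bounded, this gives $K_{h_2}(y-z)/\bar G(z)\prec1/\{h_2\bar G(y)\}$. Hence

$$M(y,1)\prec\frac{\sigma^2}{f(y)\bar G(y)},\qquad M(y,0)\le\frac{\sigma^2h_2}{\bar G(a_n)\kappa_n(y,0)}.$$

Both are $O_\prec(\sigma^2/\bar H(a_n))$, which is $O_\prec(n^{-1/12})$ by (A.2). Integrating with (A.4) gives $EM(O)\prec\sigma^2(a_n+h_2n^{1/12})\prec\sigma^2$. $\square$

**Lemma 2.** *Uniformly in $\theta$ and $u$,*

*a) $\displaystyle\int\big|\kappa_n(o)Q_\theta(u|o)-1_{\{y\le a_n\}}\kappa(o)q_\theta(u|o)\big|\,\nu(do)\prec n^{-1/4}$;*

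*b) $E\,J_1|\nabla^r(Q_1-q_1)|\prec h$ for $r=0,1,2$, and likewise with stars.*

**Proof.** Let $S\phi=K_{h_2}*(\phi1_{[0,a_n]})$. Then

$$\kappa_nQ-\kappa q=\Lambda_o\{S(f\cdot K_h*q)-fq\},$$

where $K_h$ acts on $u$. By (2), it suffices to bound the $L^1(dz)$ norm of the function in braces. There are three errors.

- Smoothing in $u$ costs $O(h^2)$.
- Truncation at $a_n$ costs $O(\bar F(a_n))$.
- Smoothing in $z$ costs $O(h_2)$ times the total variation of $fq1_{[0,a_n]}$, which is $O_\prec(1)$ by B3 and B5.

The indicator in a) costs a further $O(\bar H(a_n))$. This proves a).

The same argument applies when $q$ is replaced by $1$. It also applies to a derivative $\partial q$ in $(\theta,u)$ of order at most two, with $h$ in place of $h^2$. Now

$$\kappa|\partial Q-\partial q|\lesssim|\kappa_n\partial Q-\kappa\partial q|+|\kappa_n-\kappa|,$$

and the density of $(\theta'X,O)$ is at most a constant times $\kappa$. Integrating over $o$ and $|u|\lesssim\lambda_n$ gives b). For the starred case use $|\Lambda_*\phi|\le\|\phi\|_1$. $\square$

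Put $\bar K(s)=(1+|s|)^{-4}$ and

$$k_{ij}=J_iw_jb(O_i,Y_j)\bar K_h(\theta'X_i-\theta'X_j),\qquad \eta_i=M(O_i)^{1/2}+n^{-1/3}.$$

By Lemma 1 and (A.2), $\max_i\eta_i\prec n^{-1/24}$ and $\operatorname{av}_i\eta_i^2\prec\sigma^2$.

**Lemma 3.** *Let $\gamma_{ij}=\gamma_\theta(D_i,D_j)$ be Lipschitz in $\theta$ as above, and bounded in modulus by a deterministic $O_\prec(1)$ multiple of $k_{ij}$. Put $\bar\gamma_i=E(\gamma_{ij}|D_i)$ and $\hat\gamma_{ij}=\gamma_{ij}\hat w_j/w_j$, where $\hat w_j/w_j=1$ if $w_j=0$. Then*

*a) $\operatorname{av}_jk_{ij}\prec1$, $\operatorname{av}_ik_{ij}\prec n^{1/12}$ and $Ek_{12}^2\prec n\sigma^2$;*

*b) $\operatorname{av}_j\hat\gamma_{ij}-\bar\gamma_i\prec\eta_i$;*

*c) $\operatorname{av}_{ij}(\hat\gamma_{ij}-\bar\gamma_i)\prec n^{-1/3}$.*

*The same holds with $k_{ij}^*$, and then $\eta_i$ may be replaced by $n^{-1/3}$.*

**Proof.** The conditional densities of the index are bounded. Together with Lemma 1, this gives

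$$k_{ij}\le nM(O_i),\qquad E(k_{ij}|D_i)\lesssim1,\qquad E(k_{ij}|D_j)\prec n^{1/12}.$$

In particular $E(k_{ij}^2|D_i)\lesssim nM(O_i)$. In the starred case the same bounds hold with $n^{-2/3}$ in place of $M(O_i)$. Bernstein's inequality, given $D_i$ or $D_j$, yields a) and

$$\operatorname{av}_j\gamma_{ij}-\bar\gamma_i\prec\eta_i.$$

By a) and Lemma 1 a), passing from $\gamma$ to $\hat\gamma$ changes each average over $j$ by $O_\prec(n^{-1/3})$. This proves b).

For c), the variables $d_j=\sum_{i<j}(\gamma_{ij}-\bar\gamma_i)$ are martingale differences. The Bernstein bound for $\operatorname{av}_ik_{ij}$ gives $\|d_j\|_p\prec n^{13/12}$ for each fixed $p\ge2$. Burkholder's inequality [2] gives

$$\Big\|\sum_jd_j\Big\|_p\lesssim\Big(\sum_j\|d_j\|_p^2\Big)^{1/2}\prec n^{19/12}.$$

Reversing the order of the sample handles $i>j$. Since $p$ is arbitrary, $\operatorname{av}_{ij}(\gamma_{ij}-\bar\gamma_i)\prec n^{-5/12}$ uniformly in $\theta$, and c) follows. $\square$

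Apply b) to the summands of $\hat Q_i$ and their derivatives. For $J_i=1$, with or without stars, we obtain

$$\nabla^r(\hat Q_i-Q_i)\prec\eta_ih^{-r}\ \text{ on }\Theta\quad(r=0,1,2),\qquad \frac1{q_i},\ \frac1{Q_i},\ \frac1{\hat Q_i}\prec1\ \text{ on }\Theta_n.\tag{A.5}$$

The second assertion holds because $q_i$ and $Q_i$ vary by only $O_\prec(h^{1/7})$ on $\Theta_n$.

The next lemma is the main step.

**Lemma 4.** $\nabla\hat l_n(\theta_0)=\operatorname{av}_i\nabla\ell_i(\theta_0)+o_{\mathbb P}(n^{-1/2})+O_\prec(\sigma^2)$.

**Proof.** Everything is evaluated at $\theta_0$. Let

$$\Delta_{ij}=J_iw_j\Big\{\frac{b(O_i,Y_j)}{Q_i}-\frac{b(*,Y_j)}{Q_i^*}\Big\},$$

and define $\hat\Delta_{ij}$ in the same way with $\hat w_j$, $\hat Q_i$ and $\hat Q_i^*$. With $K_h'$ the derivative of $K_h$, the score is $\operatorname{av}_{ij}(V_i-V_j)K_h'(U_i-U_j)\hat\Delta_{ij}$. Since $\operatorname{av}_jK_h(U_i-U_j)\hat\Delta_{ij}=0$, we can write

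$$\nabla\hat l_n(\theta_0)=\operatorname{av}_{ij}\{(\xi_i-\xi_j)K_h'(U_i-U_j)+N_{ij}\}\hat\Delta_{ij},\tag{A.6}$$

where $N_{ij}=N(U_i,U_j)$ and

$$N(u,v)=\{m(u)-m(v)\}K_h'(u-v)+m'(u)K_h(u-v).$$

This kernel satisfies

$$N(u,v)\lesssim\bar K_h(u-v),\qquad \int N(u,v)q(v|z)\,dv\lesssim h^2.\tag{A.7}$$

The first bound holds because $m$ is Lipschitz. For the second, integration by parts turns the integral into $(K_h*\chi)(u)$, where

$$\chi(v)=\{m(u)-m(v)\}\partial_vq(v|z)+\{m'(u)-m'(v)\}q(v|z).$$

We have $\chi(u)=0$ and $\chi''(v)\lesssim1+|u-v|$, so the symmetry of $K$ gives the bound.

*Step 1: the cancellation.* For $u\in I_n$ and $0\le z\le a_n$, put

$$\Gamma(u,z)=\int\Big\{\frac{b(o,z)}{Q(u|o)}-\frac{b(*,z)}{Q(u|*)}\Big\}1_{\{y\le a_n\}}\kappa(o)q(u|o)\,\nu(do).$$

If the factor after the braces is replaced by $\kappa_n(o)Q(u|o)$, the integral becomes $1-1=0$, by (2). Also $\int_0^{a_n}b(o,z)f(z)\,dz=1$. Lemma 2 a) therefore gives the first of the bounds

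$$\int_0^{a_n}|\Gamma(u,z)|f(z)\,dz\prec n^{-1/4},\qquad |\Gamma|+|\partial_u\Gamma|\prec1.\tag{A.8}$$

The second follows from Lemma 1 b).

Let $\varphi(u,v)$ be either $N(u,v)$ or $K_h'(u-v)$. Then

$$E\{\varphi(U_1,U_2)\Delta_{12}|D_2\}=w_2\Gamma_\varphi(U_2,Y_2),\qquad \Gamma_\varphi(v,z)=\int_{I_n}\varphi(u,v)\Gamma(u,z)\,du.$$

By (A.8), in both cases $\int_0^{a_n}|\Gamma_\varphi(v,z)|f(z)\,dz\prec n^{-1/4}/h$, and

$$\Gamma_\varphi(v,z)\prec\rho(v):=\int_{I_n}\bar K_h(u-v)\,du+\sum_{e\in\partial I_n}\bar K_h(e-v).$$

For $\varphi=K_h'$, the last bound uses integration by parts on each component of $I_n$. By B4, $1/f_U\prec1$ on $I_n$, so $I_n$ has length $O_\prec(1)$ and $\int\rho\prec1$. Multiplying the two bounds gives

$$E|w_2\Gamma_\varphi|^2\lesssim\frac1{\bar G(a_n)}\int\!\!\int_0^{a_n}|\Gamma_\varphi|^2f\,dz\,dv\prec\frac{n^{-1/6}}h\le n^{-\varepsilon}.\tag{A.9}$$

Fubini's theorem, (A.7) and (A.8) also give

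$$E|w_2\Gamma_N|\prec n^{-1/4},\qquad E(N_{12}\Delta_{12})\prec h^2n^{-1/4}\le n^{-1/2-2\varepsilon}.\tag{A.10}$$

*Step 2: removing the hats in the $\xi$ terms.* Condition on all the pairs $(U_i,O_i)$. The $\xi_i$ remain independent and centred, with conditional second moments $O_\prec(1)$. The coefficients

$$e_{ij}=K_h'(U_i-U_j)(\hat\Delta_{ij}-\Delta_{ij})\prec h^{-1}\eta_i(k_{ij}+k_{ij}^*)$$

are now fixed, Kaplan–Meier weights included. By the Cauchy–Schwarz inequality and Lemma 3 a),

$$\operatorname{av}_j(\operatorname{av}_ik_{ij}\eta_i)^2\le\max_j(\operatorname{av}_ik_{ij})\,\operatorname{av}_{ij}k_{ij}\eta_i^2\prec n^{1/12}\sigma^2,\tag{A.11}$$

and likewise with $k_{ij}^*$. Hence $\operatorname{av}_{ij}(\xi_i-\xi_j)e_{ij}$ has conditional mean zero and conditional second moment

$$O_\prec(n^{-1})\big\{\operatorname{av}_i(\operatorname{av}_je_{ij})^2+\operatorname{av}_j(\operatorname{av}_ie_{ij})^2\big\}\prec n^{-11/12}\sigma^2h^{-2}\le n^{-13/12}.$$

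It is therefore $o_{\mathbb P}(n^{-1/2})$.

*Step 3: removing the hats in the $N$ terms.* Put

$$\hat N_i=J_i\operatorname{av}_j\hat w_jb(O_i,Y_j)N_{ij},\qquad T_n=\operatorname{av}_i(1/\hat Q_i-1/Q_i)\hat N_i.$$

Then

$$\operatorname{av}_{ij}N_{ij}(\hat\Delta_{ij}-\Delta_{ij})=T_n-T_n^*+\operatorname{av}_j\big\{(\hat w_j/w_j-1)\operatorname{av}_iN_{ij}\Delta_{ij}\big\}.\tag{A.12}$$

By (A.7) and Lemma 3 b), $\hat N_i\prec h^2+\eta_i$. So $T_n$ and $T_n^*$ are $O_\prec(h^4+\sigma^2)$, and $h^4\le n^{-1/2-4\varepsilon}$.

Given $D_j$, the inner average in the last term has i.i.d. summands. By (A.10) and Lemma 3 a), its expected modulus is $O_\prec(n^{-1/4}+\sigma)$. The last term is thus $O_\prec(n^{-7/12}+n^{-1/3}\sigma)$, and $n^{-1/3}\sigma\le\sigma^2$.

*Step 4: the projection.* Without hats, (A.6) is a U-statistic $\operatorname{av}_{ij}\psi_{ij}$. It has four properties.

- Its mean is $E(N_{12}\Delta_{12})=o(n^{-1/2})$, by (A.10).
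- $E(\psi_{12}|D_2)=w_2(\Gamma_N-\xi_2\Gamma_{K_h'})$ tends to zero in $L^2$, by (A.9).
- $E(\psi_{12}|D_1)=J_1\nabla\log(Q_1/Q_1^*)$ tends to $\nabla\ell_1$ in $L^2$. Indeed, its squared $L^2$ distance from $J_1\nabla\ell_1$ is $O_\prec(h)$ by Lemma 2 b) and (A.5), while $J_1\to1$ a.s. and $\Sigma_1$ is finite.
- $E|\psi_{12}|^2\prec n\sigma^2h^{-2}\le n^{5/6}$.

Hoeffding's decomposition [9] writes the statistic as its mean, plus the averages of the two centred projections, plus a remainder. The second moment of the remainder is at most $2E|\psi_{12}|^2/\{n(n-1)\}=o(1/n)$. Since $E\nabla\ell_1=0$ by (A.3), the lemma follows. $\square$

**Lemma 5.** $\sup_{\theta\in\Theta_n}|\nabla^2\hat l_n(\theta)+\Sigma_1|\to0$ *in probability.*

**Proof.** For $J_i=1$, (A.5) gives

$$\nabla^2\log\hat Q_i-\nabla^2\log Q_i=\frac{\nabla^2(\hat Q_i-Q_i)}{Q_i}+O_\prec\Big(\frac{\eta_i}h+\frac{\eta_i^2}{h^2}\Big).$$

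Multiply by $J_i$ and average over $i$. The remainder contributes $O_\prec(\sigma/h)=O_\prec(n^{-1/12})$. By Lemma 3 c), the first term contributes $O_\prec(h^{-2}n^{-1/3})=O_\prec(n^{-2\varepsilon})$.

In $\operatorname{av}_iJ_i\nabla^2\log Q_i$, replace in turn $\theta$ by $\theta_0$, the average by its mean, and $Q$ by $q$. The costs are $O_\prec(h^{1/7})$, $O_\prec(n^{-1/2})$ and, by Lemma 2 b), $O_\prec(h)$. Removing the restriction $Y\le a_n$ costs $O_\prec(n^{-1/3})$. The same holds with stars. What remains is $E\{1_{\{U_1\in I_n\}}\nabla^2\ell_1(\theta_0)\}$, which tends to $-\Sigma_1$ by (A.3). $\square$

**Lemma 6.** *With probability tending to one, $\hat l_n$ is twice continuously differentiable on $\Theta_n$, and $\hat l_n(\theta)<\hat l_n(\theta_0)$ whenever $|\theta-\theta_0|\ge h^{1/7}$.*

**Proof.** The first claim follows from (A.5). Away from $\theta_0$ the kernel sums may be very small, but we need only an upper bound on $\hat l_n$. Let $t=h^{2/3}$. Considering $y\ge t$ and $y<t$ separately shows that, for $0\le x\le ny$,

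$$\log\frac xy\le\Psi(x,y):=\log\frac{x+t}{y+t}+\frac{2t\log(2n)}{y+t}.$$

By Lemma 1 c), $\hat Q_i\le n\hat Q_i^*$ when $J_i=1$. The Lipschitz constant of $\Psi$ is $O_\prec(1/t)$. So (A.5), Hoeffding's inequality and Lemma 2 b) give, uniformly on $\Theta$,

$$\operatorname{av}_iJ_i\log(\hat Q_i/\hat Q_i^*)\le E\,J_1\Psi(q_1,q_1^*)+O_\prec(h/t).$$

By the Cauchy–Schwarz inequality,

$$Eq_1^{-1/2}=E\int q_\theta(u|O)^{1/2}du\le\big[\pi E\{1+(\theta'X)^2\}\big]^{1/2}\lesssim1,$$

and likewise for $q_1^*$. Since $\log(1+x)$ and $x/(1+x)$ are at most $\sqrt x$, replacing $\Psi(q_1,q_1^*)$ by $\log(q_1/q_1^*)$ costs $O_\prec(\sqrt t)$. The same moment bound gives $E\log^2(q_1/q_1^*)\lesssim1$. Removing the restriction $Y\le a_n$ therefore costs $O_\prec(n^{-1/6})$.

At $\theta_0$, (A.5) lets us apply these steps to the logarithm itself, which gives a two-sided bound. Subtracting, we obtain

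$$\hat l_n(\theta)-\hat l_n(\theta_0)\le E\big[1_{\{U\in I_n\}}\log(p_\theta/p_{\theta_0})\big]+O_\prec(h^{1/3}).$$

We have $\log x\le x-1-(\sqrt x-1)^2$ and $E(p_\theta/p_{\theta_0}|X)\le1$. So the expectation is at most $-R_n(\theta)$, where

$$R_n(\theta)=E\Big[1_{\{U\in I_n\}}\big(\sqrt{p_\theta/p_{\theta_0}}-1\big)^2\Big].$$

There is $c>0$ such that $R_n(\theta)\ge c|\theta-\theta_0|^2$ on $\Theta$ for large $n$. Otherwise, along a subsequence, there are $\theta_n\ne\theta_0$ with

$$R_n(\theta_n)/|\theta_n-\theta_0|^2\to0,\qquad \theta_n\to\bar\theta,\qquad (\theta_n-\theta_0)/|\theta_n-\theta_0|\to e.$$

If $\bar\theta\ne\theta_0$, Fatou's lemma gives $p_{\bar\theta}=p_{\theta_0}$ a.s. If $\bar\theta=\theta_0$, it gives $e'\Sigma_1e=0$. Both contradict B1.

For $|\theta-\theta_0|\ge h^{1/7}$, the likelihood difference is therefore at most $-ch^{2/7}+O_\prec(h^{1/3})$. This is negative with probability tending to one. $\square$

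## Appendix B. Proof of Theorem 2

Let $X$ be standard normal in $\mathbb R^2$ and $\theta_0=(1,1)'$, so that $m(u)=u/2$. Let $\Theta$ be a compact segment around $\theta_0$. Let $C$ be exponential with rate $1/4$ and independent of $(X,Z)$. With $\Phi$ the standard normal distribution function, take

$$f_{\theta_0}(z|u)=\pi(u)f_1(z)+\{1-\pi(u)\}f_2(z),\qquad \pi=(1+\Phi)/3.$$

In the first model, $f_1$ and $f_2$ are the gamma densities with scale 1 and shapes 4 and 5. In the second, $f_1(z)=e^{-z}$ and $f_2(z)=2e^{-2z}$.

Gaussian conditioning shows that $f_\theta(z|u)$ is the same mixture with weight $\pi(\mu_\theta u)$, for a smooth function $\mu_\theta$. With $\omega=f_1/(f_1+f_2)$,

$$q_\theta(u|z)=2f_{\theta'X}(u)\big[\pi(\mu_\theta u)\omega(z)+\{1-\pi(\mu_\theta u)\}\{1-\omega(z)\}\big].$$

The bracket lies in $[1/3,2/3]$, and $\omega$ has bounded derivatives. These formulas give A1–A5, A7–A9 and B3, and also B4 when $c_n=1/\log n$. Condition B5 holds in the second model. In the first, only its two conditions on $f$ fail.

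The equality $p_\theta=p_{\theta_0}$ a.s. forces $\mu_\theta\theta'X=U$, hence $\theta=\theta_0$. The derivative of $\mu_\theta\theta'X$ at $\theta_0$ is a nonzero linear form in $X$, so $\Sigma_1>0$. The derivatives of $\ell_1$ are bounded by polynomials in $|X_1|$. Thus B1 holds, $l$ is $C^2$, and $l''(\theta_0)=-\Sigma_1<0$.

**Proof of a).** As $z\downarrow0$, $F(z)\sim cz^4$ with $c>0$. The gap between the two smallest lifetimes, multiplied by $n^{1/4}$, therefore converges in law to a strictly positive variable. By A6, $h_2=o(n^{-1/4})$, so the gap divided by $h_2$ tends to infinity in probability.

Let $i$ be the individual with the smallest lifetime. With probability tending to one, $\delta_i=1$ and $Y_i\le a_n$. Also $U_i\in I_n$ with probability tending to one, because $q_{\theta_0}(u|z)\le2f_U(u)$. Since $K$ has compact support, with probability tending to one $L(O_i,Y_j)=0$ for every uncensored $j\ne i$. The $i$th numerator in (3) then vanishes for every $\theta$. $\square$

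**Proof of b).** Now $\sigma^2\ge n^{-1/2+\varepsilon}$, and all the lemmas of Appendix A apply. We show that $T_n$ in (A.12) dominates the score.

Let $\alpha_i$ be $\operatorname{av}_jJ_iw_jb(O_i,Y_j)K_h(U_i-U_j)/Q_i$ minus its conditional mean given $D_i$. Define $\beta_i$ in the same way with $N_{ij}$ in place of $K_h(U_i-U_j)$. Lemmas 1 and 3 and (A.7) give $\alpha_i,\beta_i\prec\eta_i$ and

$$T_n=-\operatorname{av}_i\alpha_i\beta_i+O_\prec(n^{-1/4}\sigma+n^{-1/24}\sigma^2),\qquad T_n^*\prec n^{-7/12}.$$

The proof of Lemma 4 therefore yields

$$\nabla\hat l_n(\theta_0)=-\operatorname{av}_i\alpha_i\beta_i+o_{\mathbb P}(\sigma^2/\log n).\tag{B.1}$$

Since $m'=1/2$ and $\int sK(s)K'(s)\,ds=-\frac12\int K^2$, for $u\in I_n$ we have

$$\int K_h(u-v)N(u,v)q(v|z)\,dv=\frac1{4h}\Big\{q(u|z)\int K^2+O(h)\Big\}\gtrsim\frac1{h\log n}.$$

Now $(n-1)E\alpha_1\beta_1$ is the expected conditional covariance, given $D_1$, of the summands of $\alpha_1$ and $\beta_1$. The product of their conditional means is $O_\prec(h^2)$. By the last display, the conditional mean of their product is nonnegative. We may thus bound its expectation below by keeping only uncensored $Y_1\in[1,2]$, where $\int_0^{a_n}b^2f/\bar G\,dz\gtrsim1/h_2$. This gives

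$$E\alpha_1\beta_1\gtrsim\sigma^2/\log n.$$

The Efron–Stein inequality [5] bounds a variance by half the sum of the expected squared changes caused by resampling one observation. Resampling $D_j$ changes $\operatorname{av}_i\alpha_i\beta_i$ by at most

$$O_\prec(n^{-1})\,(\eta_j^2+\operatorname{av}_ik_{ij}\eta_i),$$

plus the same expression for the resampled data. The Bernstein bounds used here involve no estimated weights and fail with probability smaller than every power of $1/n$. We may therefore take expectations. The argument for (A.11) gives

$$\operatorname{Var}(\operatorname{av}_i\alpha_i\beta_i)\prec n^{-11/12}\sigma^2\le n^{-5/12}\sigma^4.$$

By (B.1), for some $c>0$ we have $\nabla\hat l_n(\theta_0)\le-c\sigma^2/\log n$ with probability tending to one. Since $\sqrt n\sigma^2/\log n\to\infty$, (A.1) completes the proof. $\square$
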